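# Realizing Optimal Input-to-State Gains, and a Quadratic ISS System Having No Computable Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal gain of an input-to-state stable (ISS) system is the pointwise infimum of its gains, inputs being measured in the maximum norm. Among the functions bounded near zero by a positive power of their argument, the optimal gains of polynomial systems are determined. With real coefficients, they are exactly the nondecreasing right-continuous functions. With rational coefficients, they are exactly the envelopes of effectively closed planar sets. Quadratic systems realize all of them. It follows that some quadratic ISS system with integer coefficients and additive inputs has neither a computable gain nor a computable ISS-Lyapunov function. It also follows that the ISS property is $\Pi^0_4$-complete for polynomial systems with rational coefficients, whereas global asymptotic stability lies in $\Pi^0_2$. In contrast, a small gain condition that holds on a bounded region, for a compact interval of positive amplitudes, can be confirmed in finite time.

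## 1 Introduction

Input-to-state stability [17] bounds the state of a system by a vanishing transient plus a function of the input amplitude, called a gain. The Small Gain Theorem [10, 11] turns the gains of two subsystems into a stability proof for their interconnection. Every ISS system has an ISS-Lyapunov function [18], from which a gain can be derived. To use the theory, however, one has to produce such a function or such a gain.

Stein Shiromoto, Andrieu and Prieur [20] single out two difficulties: computing gains, and meeting the small gain condition at all amplitudes. They exhibit a scalar cubic system whose best gain is discontinuous and exceeds the gain that is valid near the origin. This leads them to combine a local and a non-local condition. Their example raises two questions. How complicated can the best gain of a polynomial system be? Can some valid gain always be found?

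Numerical methods for gains include dynamic programming [9] and, on bounded domains, linear programming [13]. On the negative side, a globally asymptotically stable polynomial field may have no polynomial Lyapunov function [2]. Korda [12] recently proved that Lyapunov stability of polynomial fields is undecidable. Shevchenko, Liu and Liu [14] proved that global asymptotic stability of homogeneous polynomial fields is $\Sigma^0_1$-complete. Undecidability of ISS follows from their result by adding an unused input. These results do not concern the gains of a system that is known to be ISS.

This work describes those gains exactly, under a power bound at zero (Theorem 1). The description yields one quadratic ISS system all of whose gains outgrow every computable function. None of the ISS-Lyapunov functions that [18] guarantees for it is computable (Theorem 2). The description also gives the exact logical complexity of ISS and of the small gain condition (Theorem 3). Gains restricted to a bounded region, on the other hand, can be approximated from above by an algorithm (Proposition 1). The distinction between local and non-local gains made in [20] is therefore also a distinction in what can be computed.

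Several devices in the proofs are borrowed: stacks coded by real numbers [15], a clock that lets two registers move in turn [6], and quadratic couplings that conserve energy [21]. Recursive calls are used to control arbitrary initial configurations of a machine. This idea is due to Hooper [8], whose theorem was applied to stability in [4]. The fast-growing function is a variant of the beeping Busy Beaver [1]. Realization theorems of a similar kind, for other objects, appear in [5, 7].

Section 2 gives the definitions and the problem. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 concludes, and Section 7 contains three lemmas.

**Notation.** $|x|$ is the Euclidean norm and $|u|_\infty$ the maximum norm. For a measurable input, $\|u\|$ is the essential supremum of $|u(t)|_\infty$. The closed ball of radius $r$ about the origin is $B_r$, and $a_+=\max\{a,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A *rational ball* is an open ball with rational center and radius.

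## 2 Background and problem statement

**System under consideration.** Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $f$ is polynomial and $f(0,0)=0$. Its solutions are denoted by $\varphi(t,x,u)$. The system is *quadratic* if $f$ has degree at most two in $(x,u)$.

**Definition 1.** A function $\gamma\in\mathcal K$ is a *gain* of (1) if, for some $\beta\in\mathcal{KL}$, all solutions with bounded inputs exist for $t\ge0$ and satisfy
$$|\varphi(t,x,u)|\le\beta(|x|,t)+\gamma(\|u\|).\tag{2}$$
The system is *ISS* if it has a gain. Its *optimal gain* is then $\Gamma_f(s)=\inf\{\gamma(s):\gamma\text{ is a gain}\}$.

For a forward complete system and $\gamma\in\mathcal K$, put
$$\delta_\gamma(R,t)=\sup\big\{(|\varphi(\tau,x,u)|-\gamma(\|u\|))_+:\ |x|\le R,\ \tau\ge t,\ \|u\|<\infty\big\}.$$
By the standard construction of $\mathcal{KL}$ majorants, $\gamma$ is a gain if and only if
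$$\delta_\gamma\text{ is finite},\qquad \lim_{t\to\infty}\delta_\gamma(R,t)=0\ \text{ for all }R,\qquad \lim_{R\searrow0}\delta_\gamma(R,0)=0.\tag{3}$$

**Definition 2.** A locally Lipschitz, proper, positive definite function $V$ is an *ISS-Lyapunov function* if there are $\alpha\in\mathcal K$ and a continuous positive definite $\lambda$ such that
$$|x|\ge\alpha(|u|_\infty)\ \Rightarrow\ \limsup_{\tau\searrow0}\frac{V(x+\tau f(x,u))-V(x)}{\tau}\le-\lambda(x).$$

**Definition 3.** A set is *effectively closed* if its complement is the union of a family of rational balls listed by an algorithm. The *envelope* of a closed set $C\subset\mathbb R^2_{\ge0}$ containing $(0,0)$ is
$$E_C(s)=\sup\{r:(\sigma,r)\in C,\ \sigma\le s\}.$$

A continuous function is *computable* if an algorithm approximates it to any requested accuracy at rational points and supplies a modulus of continuity on each ball $B_R$, $R\in\mathbb N$.

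A property is $\Pi^0_k$ (resp. $\Sigma^0_k$) if it is expressed by $k$ alternating blocks of quantifiers over the integers, the first universal (resp. existential), followed by a decidable condition. It is *complete* for its class if every property in the class reduces to it by a computable map. Let $\mathcal W_j$ be the set of integers listed by the $j$-th Turing machine. The following results will be used.

- **(F1)** First-order statements about the real field with rational coefficients are decidable [22].
- **(F2)** A function $g:\mathbb N\to\mathbb N$ is computable with an oracle for the halting problem if and only if $g(n)=\lim_l g(n,l)$ for a computable integer function $g(n,l)$ [16].
- **(F3)** The property "$\mathcal W_j$ is infinite" is $\Pi^0_2$-complete, and "$\mathcal W_j$ is cofinite" is $\Sigma^0_3$-complete [16].
- **(F4)** A forward complete system (1) is ISS if it is globally asymptotically stable for $u=0$ and, for some $\gamma\in\mathcal K$, all solutions satisfy $\limsup_{t\to\infty}|x(t)|\le\gamma(\|u\|)$ [19].

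**Problem statement.**

- *Shape of the gain.* Which functions are of the form $\Gamma_f$?
- *Computation.* If $f$ has rational coefficients and is ISS, does it have a computable gain, or a computable ISS-Lyapunov function?
- *Small gain condition.* If (1) is interconnected with a system whose single gain is the identity, how hard is it to test
$$\Gamma_f(s)<s\quad\text{for all }s>0\ ?\tag{4}$$

**Example 1.** The subsystem studied in [20] is $\dot x=-\rho(x)+u$, with $\rho(x)=5x/4-2x^2+x^3$. When a constant input reaches the value $25/108$, an equilibrium appears at $5/6$, away from the existing one at $1/3$. The gain is thus decided by a motion that is not reached from the origin with inputs of that amplitude. The constructions below rest on such motions.

## 3 Assumptions and main results

### 3.1 Gains on a bounded region

Let $F_s(x)$ be the convex hull of $f(x,[-s,s]^m)$. A *relaxed solution of level $s$* is a solution of $\dot x\in F_s(x)$. Let $C_f$ be the set of $(s,r)\in\mathbb R^2_{\ge0}$ for which some relaxed solution of level $s$ on $(-\infty,0]$ satisfies
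$$|x(t)|\le|x(0)|=r\quad\text{for all }t\le0.$$
The *regional gain* on $B_R$ is $\Gamma_{f,R}(s)=\max\{r\le R:(s,r)\in C_f\}$.

**Proposition 1.** *The set $C_f$ is closed, and the following hold.*

*(a) Every solution that remains in $B_R$ with $\|u\|\le s$ satisfies $\limsup_{t\to\infty}|x(t)|\le\Gamma_{f,R}(s)$.*

*(b) If $f$ has rational coefficients, then $C_f$ is effectively closed. For rational $R,s,q>0$ and $0<a<b$, each of the conditions "$\Gamma_{f,R}(s)<q$" and "$\Gamma_{f,R}<\mathrm{id}$ on $[a,b]$" is tested by an algorithm that halts exactly when the condition holds.*

*(c) If (1) is ISS, then $\Gamma_f$ is the envelope of $C_f$.*

For an ISS system, it follows that $\Gamma_{f,R}=\Gamma_f$ on any given bounded interval once $R$ is large enough.

### 3.2 Realization of a prescribed gain

**Assumption 1.** The set $C\subset\mathbb R^2_{\ge0}$ is closed and contains $(0,0)$. There are positive integers $k,\mu$ such that $\min\{1,r\}^k\le\mu\sigma$ for all $(\sigma,r)\in C$.

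This inequality restricts $C$ only at small amplitudes $\sigma$.

**Proposition 2.** *From $k$, $\mu$ and an algorithm describing an effectively closed set $\mathbf C\subset\mathbb R^3$, one can compute a family $f_\omega=f^0+\omega f^1$ of quadratic systems with the following properties. The maps $f^0,f^1$ have rational coefficients, are affine in $u$ and vanish at $x=0$. If $\omega\in[0,1]$ and $C=\{(\sigma,r):(\sigma,r,\omega)\in\mathbf C\}$ satisfies Assumption 1 with $k,\mu$, then:*

*(a) For each $(\sigma,r)\in C$ with $r>0$, the system $f_\omega$ has a solution with $|x(t)|\equiv r$. Its input is $\mathcal C^1$, with $\|u\|=\sigma$ and $\|\dot u\|\le\nu\sigma^2$, where $\nu$ does not depend on $(\sigma,r)$.*

*(b) The system $f_\omega$ is ISS if and only if $E_C$ is finite everywhere. In that case its optimal gain is $E_C$.*

### 3.3 Main results

**Theorem 1.** *Let $\Gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfy $\Gamma(s)\le s^a$ for some $a>0$ and all sufficiently small $s\ge0$.*

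*(a) $\Gamma$ is the optimal gain of a polynomial ISS system if and only if it is nondecreasing and right-continuous.*

*(b) $\Gamma$ is the optimal gain of a polynomial ISS system with rational coefficients if and only if it is the envelope of an effectively closed set.*

*In both cases the system can be taken quadratic. The "only if" parts hold without the bound near zero.*

**Theorem 2.** *There is an ISS system*
$$\dot\zeta=A\zeta+Q(\zeta)+Bw\tag{5}$$
*with integer coefficients and $Q$ homogeneous of degree two such that:*

*(a) $A$ is Hurwitz, and for every input the solution starting at the origin solves $\dot\zeta=A\zeta+Bw$.*

*(b) If $\gamma$ is a gain and $g:\mathbb N\to\mathbb N$ is computable, even with an oracle for the halting problem, then $\gamma(n)>g(n)$ for all large $n$.*

*(c) No ISS-Lyapunov function of (5) is computable.*

In (c), the functions $\alpha$ and $\lambda$ of Definition 2 are not required to be computable.

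**Theorem 3.** *Consider polynomial systems with rational coefficients and arbitrary dimensions.*

*(a) ISS is $\Pi^0_4$-complete, already for quadratic systems. Global asymptotic stability of systems without inputs is $\Pi^0_2$.*

*(b) Among ISS systems, condition (4) is $\Pi^0_2$-complete. This remains true among quadratic ISS systems whose optimal gain is bounded and vanishes on $[0,1)$.*

For the last class of systems, (4) holds both near zero and near infinity. Even a halting oracle cannot decide whether it also holds in between.

## 4 Illustration

**Example 2** (Example 1 revisited). If $\rho(r)\le s$, then $x\equiv r$ is a solution of level $s$. If $\rho(r)>s$, then $F_s$ points strictly inward at $\pm r$, because $-\rho(-r)\ge\rho(r)$. Hence $C_f=\{(s,r):r\ge0,\ \rho(r)\le s\}$, and Proposition 1 gives
$$\Gamma_f(s)=\max\{r\ge0:\rho(r)\le s\}.$$
This function jumps from $1/3$ to $5/6$ at $s=25/108$. On $[0,1/4]$, the regional gain $\Gamma_{f,1/2}$ is the inverse of the first increasing branch of $\rho$. Apart from the margin factor $0.95$, these are the optimal and the local gain of [20].

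**Example 3.** Let $q_1,q_2,\dots$ be a computable enumeration of the positive rationals, and let
$$\Gamma(s)=\sum_{j:\,q_j\le s}2^{-j}q_j\le s.$$
This function is nondecreasing and right-continuous, and its values at rational points can be approximated by an algorithm. Within $\mathbb R^2_{\ge0}$, the complement of $\{r\le\Gamma(\sigma)\}$ is the union of the sets $\{\sigma<\sigma',\ r>r'\}$ with $\sigma',r'$ rational and $\Gamma(\sigma')<r'$. These sets can be listed. By Theorem 1(b), some quadratic system with rational coefficients has optimal gain $\Gamma$, which jumps at every positive rational.

## 5 Proofs

### 5.1 Proof of Proposition 1

*First part: closedness and (b).* Chains are defined before Lemma 1. Let $D_j$ be the set of $(s,r)\in\mathbb R^2_{\ge0}$ for which some $(s,r,1/j)$-chain with $j^2$ steps ends on the sphere of radius $r$. Each $D_j$ is closed by compactness. By Lemma 1(a,b), $C_f=\bigcap_jD_j$.

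If $f$ has rational coefficients, each $D_j$ has an explicit first-order description. By (F1), the rational balls that miss some $D_j$ can be listed, so $C_f$ is effectively closed.

The two conditions in (b) say that $C_f$ misses a compact set, namely $\{s\}\times[q,R]$ or $\{(s,r):a\le s\le b,\ s\le r\le R\}$. This happens if and only if some $D_1\cap\dots\cap D_j$ misses that set, which is decidable for each $j$.

*Second part: (a).* Let $r=\limsup|x(t)|$, and choose $t_j\to\infty$ with $|x(t_j)|\to r$. By Lemma 1(b), a subsequence of the translates $x(t_j+\cdot)$ converges to a relaxed solution, which shows that $(s,r)\in C_f$.

*Third part: (c).* Let $E$ be the envelope of $C_f$. By Lemma 1(c), any estimate (2) extends to relaxed solutions. Thus $(s,r)\in C_f$ implies $r\le\beta(r,t)+\gamma(s)$ for all $t$. Hence $E\le\Gamma_f$, so $E$ is finite and $E(0)=0$.

Fix a pair $(\beta_0,\gamma_0)$ satisfying (2). Let $\gamma\in\mathcal K_\infty$ satisfy $\gamma\ge E$ everywhere and $\gamma\ge\gamma_0$ on some interval $[s_1,\infty)$. We show that $\gamma$ is a gain.

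The function $\delta_\gamma(R,t)$ is at most $\beta_0(R,0)+\gamma_0(s_1)$. If (3) fails, there are therefore $\varepsilon>0$, a bounded sequence $x_j$, inputs $u_j$ and times $\tau_j$ such that
$$|\varphi(\tau_j,x_j,u_j)|\ge\gamma(\|u_j\|)+\varepsilon,\qquad\text{and}\quad \tau_j\to\infty\ \text{ or }\ x_j\to0.$$
In both cases $\beta_0(|x_j|,\tau_j)\to0$, so $\|u_j\|\le s_1$ for large $j$. We may assume that $\|u_j\|\to s$, and the solutions are then uniformly bounded.

Translate them so that $\tau_j$ becomes time $0$, and pass to a limit. If $\tau_j$ stays bounded along the chosen subsequence, the limit starts at the origin, and we extend it backward by zero. This gives a bounded relaxed solution of level $s$ on $(-\infty,0]$ with $r:=\sup|x|\ge\gamma(s)+\varepsilon$. A second limit, along times at which $|x|$ approaches $r$, gives $(s,r)\in C_f$. This contradicts $\gamma\ge E$.

Finally, fix $s_0$. For any $\mathcal K_\infty$ majorant $\tilde\gamma$ of $E$, the function $\tilde\gamma(s)+\min\{1,(s-s_0)_+\}\gamma_0(s)$ is a gain by the above, and it equals $\tilde\gamma$ at $s_0$. Lemma 2 yields $\Gamma_f(s_0)\le E(s_0)$. ∎

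### 5.2 Proof of Proposition 2

The system to be built loses energy unless certain algebraic equations hold. The equations are then chosen so that they can hold forever, at norm $r>0$, only if the input reaches an amplitude $\sigma$ with $(\sigma,r)\in C$.

*First part: lossless motions.* Let $S(u)$ be a skew-symmetric matrix that is linear in $u$. Let $g_1,\dots,g_N$ be polynomials of degree at most two in $(y,u)$ that vanish at $y=0$. Write $g_j=y^\top G_j(y,u)$ with $G_j$ affine, and consider the system with state $x=(y,e)$:
$$\dot y=S(u)y-\sum_je_jG_j(y,u),\qquad \dot e_j=g_j(y,u)-e_j.\tag{6}$$
It is quadratic, affine in $u$, and vanishes at $x=0$. Along its solutions,
$$\tfrac{d}{dt}|x|^2=-2|e|^2.\tag{7}$$

A *lossless motion* is a solution of $\dot y=S(u)y$ on $[0,\infty)$ along which all $g_j$ vanish almost everywhere. Its norm is constant, and $(y,0)$ solves (6). Let $H(s)$ be the supremum of the norms of lossless motions with $\|u\|\le s$. Every gain of (6) is at least $H$.

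Conversely, every $\gamma\in\mathcal K_\infty$ with $\gamma\ge H$ is a gain. Indeed, (7) gives $\delta_\gamma(R,t)\le R$. If (3) fails, there are thus $R,\varepsilon>0$ and solutions $x^l$ in $B_R$, with inputs $u^l$, such that
$$|x^l(t)|\ge\gamma(\|u^l\|)+\varepsilon\quad\text{on }[0,l^2].$$
The numbers $\|u^l\|$ are bounded, and we may assume that they converge to some $s$. By (7), $\int|e^l|^2\le R^2/l$ on some subinterval of length $l$. Translate this subinterval to $[0,l]$.

Along a subsequence, the inputs converge weakly-$*$ to some $u$ with $\|u\|\le s$, and the states converge locally uniformly. Since (6) is affine in $u$, the limit solves (6). It has $e\equiv0$, so it is a lossless motion. Its norm is at least $\gamma(s)+\varepsilon>H(s)$, a contradiction.

By Lemma 2, it now suffices to choose $S$ and the $g_j$ so that (a) holds and $H=E_C$.

*Second part: equations that describe a computation.* For $\sigma,r>0$, put
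$$p(\sigma,r,\omega)=\Big(\frac{\sigma}{1+\sigma},\ \frac r{1+r},\ \omega\Big).$$
By (F1), one can list the rational balls contained in $(0,1)^2\times\mathbb R$ whose preimage lies in one of the balls listed for $\mathbf C$. The complement $\hat C$ of their union is effectively closed, and $p(\sigma,r,\omega)\in\hat C$ if and only if $(\sigma,r,\omega)\in\mathbf C$.

Let $\mathcal R=\bigcup_l\bigcap_i\{h_{li}\ge0\}$ be the relation that Lemma 3 provides for $\hat C$. Put
$$P(p,X,Y,W)=\prod_l\sum_i\big(h_{li}(p,X,Y)-W_{li}^2\big)^2.$$
If $P=0$, then $(p,X,Y)\in\mathcal R$. Conversely, every point of $\mathcal R$ satisfies $P=0$ for some $W$ in a fixed bounded set.

Introduce further variables $c\in\mathbb R^2$, $a_0,\dots,a_3,b_1,b_2\in\mathbb R$ and $a_4\in\mathbb R^L$, subject to
$$\begin{aligned}
&|c|^2=1, &&p_2^k=p_1a_0,\\
&b_1=a_1^2+c_1, &&b_2=a_2^2-c_1,\\
&P(p,X,Y,W)=(1-c_2)a_3,\qquad &&X-Y=(1+c_2)a_4.
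\end{aligned}\tag{8}$$
Add one coordinate for each monomial of degree between two and the degree of (8), with an equation that defines it as a product of two earlier coordinates. Let $z$ be the vector of all coordinates. Then (8) is equivalent to finitely many equations $h(z)=0$ of degree at most two.

Let $(\sigma,r)\in C$ with $r>0$. Then $\sigma>0$, and $p=p(\sigma,r,\omega)$ admits an infinite run $X^0,X^1,\dots$ of $\mathcal R$. Choose bounded $W^j$ with $P(p,X^j,X^{j+1},W^j)=0$. Define a path $z(\theta)$, $\theta\ge-\pi/2$, as follows.

- Keep $p$ constant, and put $c=(\cos\theta,\sin\theta)$ and $a_0=p_2^k/p_1$. Assumption 1 gives $a_0\le\mu+1$.
- Start from $X=Y=X^0$ and $W=0$. During turn $j=0,1,\dots$ of $c$, move $(Y,W)$ to $(X^{j+1},W^j)$ on the arc $c_1\ge1/2$. Then move $X$ to $X^{j+1}$ on the arc $c_1\le-1/2$. Use one fixed smooth interpolation, and keep these variables constant elsewhere.
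- Let $a_1,a_2$ be fixed smooth periodic functions, with $a_1=\sqrt{-c_1}$ where $c_1\le-1/2$ and $a_2=\sqrt{c_1}$ where $c_1\ge1/2$.
- Define the remaining coordinates by their equations. This is possible for $a_3$ and $a_4$ because $P$ vanishes on a fixed arc around $c_2=1$, and $X-Y$ vanishes on a fixed arc around $c_2=-1$.

The path is smooth and satisfies (8). It also satisfies $b_1X'=0$ and $b_2Y'=0$. The norms of $z,z',z''$ have a common bound that is independent of $(\sigma,r,\omega)$ and can be computed from the data. Fix an integer $K>0$ and a rational $\kappa>0$ such that $K^2\ge2+|z|^2$ and $\kappa|z'|\le1$ on all these paths.

*Third part: the system.* Let $y=(y_0,y_*,\xi)$, where $\xi$ has one coordinate for each coordinate of $z$. Let $I$ index the coordinates of $z$ other than $p$ and $c$. The inputs are $u_0$ and $u_i$, $i\in I$. With $J$ the rotation by $\pi/2$, define $\dot y=S(u)y$ by
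$$\dot y_0=0,\quad \dot\xi_p=0,\quad \dot\xi_c=\kappa u_0J\xi_c,\quad \dot\xi_i=u_iy_*\ \ (i\in I),\quad \dot y_*=-\sum_{i\in I}u_i\xi_i.$$
The matrix $S(u)$ is skew-symmetric. The equations $g_j=0$ are
$$y_0^2\,h(\xi/y_0)=0\ \text{ for each equation }h,\qquad |y|^2=K^2y_0^2,\tag{9}$$
$$(y_0-\xi_{p_1})u_0=\xi_{p_1},\qquad(1+Ky_0)\xi_{p_2}=Ky_0^2,\qquad\xi_{p_3}=\omega y_0,\tag{10}$$
$$\xi_{b_1}u_i=0\ \text{ for the coordinates }i\text{ of }X,\qquad \xi_{b_2}u_i=0\ \text{ for the coordinates }i\text{ of }Y.\tag{11}$$
All of them are polynomial of degree at most two and hold at $y=0$. Let $f_\omega$ be the resulting system (6).

Given $(\sigma,r)\in C$ with $r>0$, take the path of the second part with $\theta=-\pi/2+\kappa\sigma t$, and set
$$y_0=\frac rK,\quad\xi=y_0z,\quad y_*=y_0\sqrt{K^2-1-|z|^2},\quad u_0=\sigma,\quad u_i=\frac{\kappa\sigma z_i'}{\sqrt{K^2-1-|z|^2}}.$$
Then $|y|=r$, and (9)–(11) and the equations for $\dot y_0,\dot\xi$ hold by substitution. The equation for $\dot y_*$ follows by differentiating $|y|^2=r^2$. Moreover, $\|u\|=\sigma$ and $\|\dot u\|\le\nu\sigma^2$ for a constant $\nu$. This proves (a) and $H\ge E_C$.

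*Fourth part: $H\le E_C$.* Consider a lossless motion of norm $r>0$ with $\|u\|\le s$. By (9), $y_0=\pm r/K$, and $z=\xi/y_0$ satisfies (8) at all times. Its component $p$ is constant, and (10) reads
$$(1-p_1)u_0=p_1,\qquad(1-p_2)Ky_0=p_2,\qquad p_3=\omega.$$
Thus $p_2\notin\{0,1\}$. By (8), $p_1\ne0$. Hence $p_1\ne1$, and $u_0$ equals the nonzero constant $\sigma=p_1/(1-p_1)$ almost everywhere.

Consequently $c$ turns on the unit circle at constant nonzero speed. When $c_2=1$, (8) gives $(p,X,Y)\in\mathcal R$, so $p\in[0,1]^3$. It follows that $0<\sigma\le s$, that $Ky_0=r$, and that $p=p(\sigma,r,\omega)$.

Let $X^j,Y^j$ be the values of $X,Y$ at the successive times when $c_2=1$. After such a time, $c_1<0$ for half a turn. There $b_2>0$, so $Y$ is constant by (11). At the end of this half-turn $c_2=-1$, so $X=Y$. During the next half-turn $b_1>0$, so $X$ is constant. Therefore $X^{j+1}=Y^j$, and $(p,X^j,X^{j+1})\in\mathcal R$ for all $j$.

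By Lemma 3, $p\in\hat C$. Hence $(\sigma,r)\in C$ and $r\le E_C(s)$. ∎

### 5.3 Proof of Theorem 1

Both "only if" parts follow from Proposition 1 and Lemma 2. For the converses, note that the bound near zero gives integers $k,\mu$ with $\min\{1,\Gamma(s)\}^k\le\mu s$ for all $s$. Any closed set with envelope $\Gamma$ therefore satisfies Assumption 1.

For (b), let $\Gamma=E_C$ with $C$ effectively closed, and apply Proposition 2 to $\mathbf C=C\times\{0\}$ with $\omega=0$.

For (a), let $U_1,U_2,\dots$ enumerate all rational balls of the plane. Write the points of the middle-thirds Cantor set $\Omega$ as $\omega=\sum_l2\omega_l3^{-l}$, with $\omega_l\in\{0,1\}$. Let
$$\mathbf C=\{(\sigma,r,\omega):\ \omega\in\Omega,\ \ (\sigma,r)\notin U_l\text{ whenever }\omega_l=1\}.$$
This set is effectively closed, because $\Omega$ is, and because each condition $\omega_l=1$ is cut out of $\Omega$ by finitely many rational open intervals. Every closed subset of the plane is a section of $\mathbf C$.

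If $\Gamma$ is nondecreasing and right-continuous, the set $\{(\sigma,r):\sigma\ge0,\ 0\le r\le\Gamma(\sigma)\}$ is closed and has envelope $\Gamma$. Apply Proposition 2 with a value of $\omega$ that gives this section. ∎

### 5.4 Proof of Theorem 2

*First part: a fast-growing envelope.* Enumerate the Turing machines that have a distinguished state, whose visits are called *signals*. Let $C$ consist of $(0,0)$ and the pairs $(n,t)$ of positive integers such that, for some $i\le n$, machine $i$ on input $n$ signals at step $t$ and never afterward.

The other integer pairs can be listed: for each $i\le n$, check that there is no signal at step $t$, or wait for a later signal. Hence $C$ is effectively closed. It satisfies Assumption 1 with $k=\mu=1$. Its envelope $E$ is finite, since each $n$ occurs in at most $n$ pairs.

Let $g$ be computable with a halting oracle, and write $g(n)=\lim_lg(n,l)$ by (F2). Consider the machine that, on input $n$, computes $g(n,0),g(n,1),\dots$. At the first value and at each change of value, it waits for more steps than that value and then signals. It has a last signal, which comes after step $g(n)$. Thus
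$$E(n)>g(n)\quad\text{for all large }n.\tag{12}$$

*Second part: the system, (a) and (b).* Carry out the construction of Section 5.2 for $C\times\{0\}$ and $\omega=0$. Add one input $u_*$, and add the equations $(1-u_*)y_i=0$ for all coordinates $y_i$ of $y$. The motions built there have $\sigma\ge1$, so they remain lossless with $u_*=1$ and the same input norm. The conclusions of Proposition 2 are therefore unchanged.

Multiply the vector field by a positive integer to clear denominators, which does not affect the gains, and call the result $f$. Let (5) be the system
$$\dot x=f(x,v),\qquad\dot v=-v+w,\qquad\zeta=(x,v).$$
As a cascade of ISS systems, it is ISS [11]. Since $f(0,v)=0$, the matrix $A$ is block diagonal, and solutions starting at the origin have $x\equiv0$.

The $x$-block of the linearization is $\dot y=-G^\top e$, $\dot e=Gy-e$, where $G$ has rows $G_j(0,0)^\top$. The added equations make $G$ injective. This linear system satisfies (7), and $e\equiv0$ forces $y\equiv0$. By LaSalle's principle it is Hurwitz, which proves (a).

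The solutions in Proposition 2(a) are produced by $v=u$ and $w=u+\dot u$. Hence there is an integer $\nu_1$ with the following property.

(∗) If $E(n)>0$, then (5) has a solution with $\|w\|\le\nu_1n^2$ that remains in the compact set $Z_n=\{|x|=E(n),\ |v|_\infty\le n\}$.

Every gain thus satisfies $\gamma(\nu_1n^2)\ge E(n)$. Applying (12) to the function $n\mapsto\max\{g(j):j\le\nu_1(n+1)^2\}$ gives (b).

*Third part: (c).* Write (5) as $\dot\zeta=F(\zeta,w)$, and suppose that $V$ is a computable ISS-Lyapunov function. For positive integers $n,R$, consider the statement
$$\nabla V(\zeta)\cdot F(\zeta,w)\le0\quad\text{for almost every }|\zeta|>R\text{ and all }|w|_\infty\le2n.\tag{13}$$
By Rademacher's theorem and Definition 2, it holds when $R\ge\alpha(2n)$.

Since $F$ is affine in $w$, only the vertices of the cube $|w|_\infty\le2n$ matter. By Lebesgue's differentiation theorem, (13) fails if and only if there are a vertex $w$ and a closed rational box $D\subset\{|\zeta|>R\}$ such that
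$$\int_D\nabla V\cdot F=\int_{\partial D}V\,F\cdot\mathbf n-\int_DV\operatorname{div}_\zeta F>0,$$
where $\mathbf n$ is the outer normal. The middle expression involves only values of $V$, so it can be approximated to any accuracy. A failure of (13) is therefore detected in finite time. It follows that the least $R=R(n)$ for which (13) holds is computable with a halting oracle.

Definition 2 gives $\nabla V\cdot F(\zeta,0)\le-\lambda(\zeta)$ almost everywhere. Since $F(\zeta,w)=\frac12F(\zeta,0)+\frac12F(\zeta,2w)$, we get
$$\nabla V(\zeta)\cdot F(\zeta,w)\le-\tfrac12\lambda(\zeta)\quad\text{for almost every }|\zeta|>R(n)\text{ and all }|w|_\infty\le n.$$
Let $Z\subset\{|\zeta|>R(n)\}$ be compact. Because $\nabla V$ is locally bounded and $F,\lambda$ are continuous, a sufficiently fine mollification $\tilde V$ of $V$ satisfies $\nabla\tilde V\cdot F\le-\frac14\min_Z\lambda$ on $Z$, for all $|w|_\infty\le n$. Hence no solution with $\|w\|\le n$ remains in $Z$ forever.

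By (∗), $E(n)\le R(\nu_1n^2)$ for all $n\ge1$. This contradicts (12). ∎

### 5.5 Proof of Theorem 3

*First part: upper bounds in (a).* For positive rationals $s,R,M,T,\varrho$, let $\mathsf S(s,R,M,T,\varrho)$ be the following statement: $R<M$, and every relaxed solution of level $s$ starting in $B_R$ satisfies $|x|<M$ on $[0,T]$ and $|x(T)|<\varrho$.

When $R<M$, the statement fails exactly if some relaxed solution on an interval $[0,\tau]$, $\tau\le T$, starts in $B_R$, stays in $B_M$, and satisfies
$$|x(\tau)|=M,\qquad\text{or}\qquad\tau=T\ \text{ and }\ |x(\tau)|\ge\varrho.$$
By Lemma 1(a,b), this holds if and only if, for every $N$, there are $\tau\le T$ and an $(s,M,\tau/N)$-chain with $N$ steps satisfying the same end conditions. By (F1), $\mathsf S$ is therefore $\Sigma^0_1$. Consider the conditions

1. $\forall\varepsilon\ \exists s,R,T:\ \mathsf S(s,R,\varepsilon,T,R)$;
2. $\forall R,\varrho\ \exists s,M,T:\ \mathsf S(s,R,M,T,\varrho)$;
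3. $\forall s\ \exists\varrho\ \forall R\ \exists M,T:\ \mathsf S(s,R,M,T,\varrho)$.

Their conjunction is $\Pi^0_4$. ISS implies all three, because (2) extends to relaxed solutions.

Conversely, assume them. By condition 3, every solution with $\|u\|\le s$ enters a ball $B_{\varrho(s)}$. Repeated use of that condition with $R=\varrho(s)$ shows that the solution then remains in a ball depending only on $s$. The system is thus forward complete, and
$$\chi(s)=\sup\Big\{\limsup_{t\to\infty}|\varphi(t,x,u)|:\ x\in\mathbb R^n,\ \|u\|\le s\Big\}$$
is finite and nondecreasing.

Given $\varepsilon$, take $R$ from condition 1. For sufficiently small inputs, every solution enters $B_{\varrho(1)}$, then enters $B_R$ by condition 2, and then remains in $B_\varepsilon$ by condition 1. Hence $\chi(s)\to0$ as $s\to0$, and the origin is globally asymptotically stable for $u=0$. The function $\chi$ has a majorant in $\mathcal K$, so (F4) gives ISS.

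For a system without inputs, the same reasoning shows that conditions 1 and 2 express global asymptotic stability. They are $\Pi^0_2$.

*Second part: hardness in (a).* By (F3), any $\Pi^0_4$ property of $j$ can be written as "$\mathcal W_{\psi(j,n)}$ is cofinite for every $n\ge1$", with $\psi$ computable. Let
$$C_j=\{(0,0)\}\cup\{(n,t)\in\mathbb Z_{\ge1}^2:\ t\notin\mathcal W_{\psi(j,n)}\}.$$
These sets are effectively closed, uniformly in $j$, and satisfy Assumption 1 with $k=\mu=1$. The envelope of $C_j$ is finite everywhere exactly when $j$ has the property. Proposition 2 therefore computes a quadratic system that is ISS exactly in that case.

*Third part: (b).* By Proposition 1(c), an ISS system satisfies (4) if and only if $\Gamma_{f,l}<\mathrm{id}$ on $[1/l,l]$ for every integer $l\ge2$. By Proposition 1(b), this is $\Pi^0_2$.

Given $j$, consider a machine that signals at step 1 and whenever it lists a new element of $\mathcal W_j$. Let $C$ consist of $(0,0)$, together with $(1,t)$ if there is a last signal and it occurs at step $t$. As in Section 5.4, $C$ is effectively closed, uniformly in $j$.

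Proposition 2 gives a quadratic ISS system. If $\mathcal W_j$ is infinite, its optimal gain is zero. Otherwise the optimal gain is zero on $[0,1)$ and equals $t\ge1$ on $[1,\infty)$. Thus (4) holds exactly when $\mathcal W_j$ is infinite, and (F3) completes the proof. ∎

## 6 Conclusion and perspectives

Away from zero amplitude, a quadratic vector field imposes nothing on the optimal gain beyond monotonicity and right-continuity. With rational coefficients, the regional gains can be approximated from above. The size of the region needed to capture the whole gain, however, may admit no computable bound. No method that returns computable gains or computable ISS-Lyapunov functions can therefore succeed on all quadratic ISS systems.

Two questions remain open. Theorem 1 does not say which gains occur that tend to zero more slowly than every power. The constructions also use many states and inputs, and the smallest dimensions in which Theorems 2 and 3 hold are not determined.

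## 7 Auxiliary results

Let $\Lambda(s,r)$ be a polynomial that bounds $\sup|f|\cdot\sup\|\partial_xf\|$, the suprema being taken over $B_r\times[-s,s]^m$. When $f$ has rational coefficients, such a polynomial with rational coefficients can be computed from $f$. An *$(s,r,h)$-chain with $N$ steps* is a sequence $x_0,\dots,x_N\in B_r$ such that
$$\operatorname{dist}\big(x_{j+1}-x_j,\ hF_s(x_j)\big)\le\Lambda(s,r)h^2\qquad(0\le j<N).$$
By Carathéodory's theorem, this is a first-order condition. The next lemma collects standard facts.

**Lemma 1.** *(a) The samples, with step $h$, of a relaxed solution of level $s$ that stays in $B_r$ form an $(s,r,h)$-chain.*

*(b) Consider a uniformly bounded sequence of relaxed solutions whose levels tend to $s$, or a sequence of piecewise linear interpolants of $(s,r,h)$-chains with $h\to0$. If their time intervals converge, a subsequence converges locally uniformly to a relaxed solution of level $s$ on the limit interval.*

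*(c) On a compact interval, a relaxed solution of level $s$ is a uniform limit of solutions of (1) with the same initial state and $\|u\|\le s$.*

*Proof.* During one step, $\dot x$ stays in the closed convex set $F_s(x_j)+B_{\Lambda(s,r)h}$. Integration gives (a). In (b), the functions are uniformly Lipschitz, and the distance from $\dot x(t)$ to $F_s(x(t))$ tends to zero uniformly. The claim follows from the Arzelà–Ascoli theorem and the convergence theorem for continuous inclusions with compact convex values [3]. Part (c) is the Filippov–Ważewski relaxation theorem [3]. ∎

**Lemma 2.** *If $E=E_C$ is finite everywhere and $E(0)=0$, then the supremum defining $E$ is attained, $E$ is nondecreasing and right-continuous, and $E$ is the pointwise infimum of its $\mathcal K_\infty$ majorants.*

*Proof.* The sets $C\cap\{\sigma\le s\}$ are compact and nested, and each is the intersection of those with larger $s$. This gives the first assertions. For $h>0$, the function
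$$\gamma_h(s)=hs+\frac1h\int_1^{1+h}E(st)\,dt$$
belongs to $\mathcal K_\infty$ and satisfies $E(s)\le\gamma_h(s)\le hs+E((1+h)s)$. Let $h\to0$. ∎

**Lemma 3.** *From an effectively closed set $\hat C\subset\mathbb R^3$, one can compute an integer $L$ and a set $\mathcal R\subset[0,1]^3\times[0,1]^L\times[0,1]^L$ with the following properties. The set $\mathcal R$ is a finite union of sets defined by finitely many non-strict polynomial inequalities with rational coefficients. A point $p\in[0,1]^3$ belongs to $\hat C$ if and only if it admits an infinite run, that is, a sequence with $(p,X^j,X^{j+1})\in\mathcal R$ for all $j\ge0$.*

*Proof.* No condition is placed on $X^0$, so runs from arbitrary configurations must be controlled.

*First part: the machine model.* A register $X\in[0,1]$ serves as a stack over the digits $\{0,2,4,6,8\}$. Pushing $d$ replaces $X$ by $(d+X)/9$. The top digit is $d$ if $9X-d\in[0,1]$, and popping replaces $X$ by this number. At most one digit qualifies. If none does, an attempt to read the stack stops the machine. The digit $4$ is reserved as a *marker*.

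A program has finitely many control states, stored as rational values in one more register. An instruction pushes, pops, branches on a top digit, swaps two stacks, or performs the *test*
$$\big|p-(X_1-X_2,\ X_3-X_4,\ X_5-X_6)\big|^2\ge(X_7-X_8)^2.$$
A failed test stops the machine. The one-step relation $\mathcal R$ of any such program has the required form.

*Second part: a correctly initialized program.* The test rejects the points $p$ of an open ball. Call an 8-tuple of words over $\{0,2,6,8\}$ *safe* if one of the balls listed for $\hat C$ contains the rejected ball whenever these words are on top of $X_1,\dots,X_8$, whatever numbers lie beneath them. By (F1), the safe tuples can be listed.

Let $\mathcal M$ be a program that runs forever, lists the safe tuples, writes each one on $X_1,\dots,X_8$ and performs the test. It uses finitely many *work stacks*, including these eight, and changes at most one digit per step. It starts with a marker on top of each work stack, treats that marker as the bottom, and neither pushes nor pops markers.

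If $p\in\hat C$, no test of $\mathcal M$ fails. Suppose that $p\in[0,1]^3\setminus\hat C$. Choose $\varrho\in(0,1]$ such that the ball of radius $2\varrho$ about $p$ lies in a listed ball. Differences of the digits $0,2,6,8$ take all even values from $-8$ to $8$. Hence every number in $[-1,1]$ is a difference of two numbers with these digits in base 9.

Represent $p_1,p_2,p_3,\varrho$ in this way. Sufficiently long prefixes form a safe tuple that rejects $p$ for every continuation. So $\mathcal M$ fails a test within some number $N$ of steps, which does not depend on what lies beneath its markers.

*Third part: the recursive program.* Add two stacks $\mathsf A,\mathsf B$, on which the digit $0$ is called a *token*, and a call stack. The procedure RUN is:

1. Push a marker on $\mathsf B$ and on each work stack. Put $\mathcal M$ in its initial control state.
2. While the top of $\mathsf A$ is a token: pop it, CALL, perform one step of $\mathcal M$, and push a token on $\mathsf B$.
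3. While the top of $\mathsf B$ is a token: pop it, CALL, pop each work stack whose top is not a marker, and push a token on $\mathsf A$.
4. Pop $\mathsf B$ and each work stack once, and return.

CALL saves its return address and the control state of $\mathcal M$ on the call stack, as a word of fixed length. It then swaps $\mathsf A$ and $\mathsf B$ and starts RUN. On return, the saved word is popped, the two stacks are swapped again, and execution resumes after the CALL. An invalid saved word stops the machine. Let $\mathcal R$ be the one-step relation of this program.

The *budget* of an invocation started at line 1 is the number of consecutive tokens on top of $\mathsf A$. The budget of a CALL is thus the number of tokens on top of the caller's $\mathsf B$.

Unless the machine stops, an invocation with finite budget $l$ performs the first $l$ steps of $\mathcal M$ and returns with all stacks as it found them. This follows by induction on $l$. Its calls have budgets $0,\dots,l-1$ in line 2 and $l-1,\dots,0$ in line 3, and the $l$ rounds of line 3 clear the work stacks down to their markers. An invocation with infinite budget makes only calls with finite budgets, and it performs every step of $\mathcal M$ unless a test fails.

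If $p\in\hat C$, start at line 1 with $\mathsf A=0$, which gives an infinite budget. Every stack that is read has a top digit, and every test belongs to a correctly initialized copy of $\mathcal M$. The run is infinite.

*Fourth part: arbitrary configurations.* Let $p\notin\hat C$, and suppose that some run is infinite. A CALL with budget at least $N$ would stop the machine. Hence every CALL that begins during the run has budget less than $N$, returns, and leaves the stacks unchanged.

Consider the invocation in progress at the start. Its loop 2 ends, since each round adds a token to $\mathsf B$ and so raises the next budget. Its loop 3 ends, since a CALL there finds fewer than $N$ tokens on $\mathsf B$ and each round removes one. The invocation therefore returns.

Execution resumes after a CALL in line 2 or 3 of another invocation, to which the same argument applies. This gives an infinite sequence of returns. Let $l_j$ be the number of tokens on top of $\mathsf A$ at the $j$-th of them.

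After the swap, these $l_j$ tokens lie on $\mathsf B$. The resumed invocation moves all of them to $\mathsf A$, together with the token that it pushes to finish its current round. Thus $l_{j+1}\ge l_j+1$. If $l_j\ge1$, it also begins a CALL with budget at least $l_j-1$. For large $j$ this budget is at least $N$, a contradiction. ∎
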